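# Hypothesis Spaces of Sliced Wasserstein Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel distribution regression can be carried out with Gaussian-like kernels built on the Sliced 1-Wasserstein distance ($\mathrm{SW}_1$), the Sliced 2-Wasserstein distance ($\mathrm{SW}_2$) or the maximum mean discrepancy (MMD). All three are universal, and their excess risk bounds assume that the regression function belongs to the reproducing kernel Hilbert space. We ask whether one function can satisfy this assumption for two different kernels. We prove that the $\mathrm{SW}_1$ space, at any single bandwidth, contains the $\mathrm{SW}_2$ spaces and the smooth MMD spaces of all bandwidths, as well as all smooth polynomial statistics. In contrast, an $\mathrm{SW}_2$ space shares only the zero function with these MMD spaces, with the polynomial statistics, and with the $\mathrm{SW}_2$ space of any other bandwidth. The obstruction is quantitative. For data in $\mathbb R^r$, approximating within $\varepsilon$ any smooth statistic that is not a function of the mean and variance requires an $\mathrm{SW}_2$ norm of order at least $\varepsilon^{-r/7}$, whatever the bandwidth. Hence, on targets as simple as a third moment, ridge regression with the $\mathrm{SW}_2$ kernel can suffer from a curse of dimensionality that the $\mathrm{SW}_1$ kernel avoids.

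## 1. Introduction

In distribution regression one predicts a label from a probability measure that is seen only through a bag of samples (Póczos et al., 2013). The label is often an ordinary statistic of the measure, such as a moment or a smooth function of a few averages. A standard approach is to choose a positive definite (p.d.) kernel on measures and run Kernel Ridge Regression (KRR) in its reproducing kernel Hilbert space (RKHS).

The theory was first developed for MMD kernels (Szabó et al., 2016; Fang et al., 2020). Building on Kolouri et al. (2016) and Carrière et al. (2017), Meunier et al. (2022) studied the kernels $e^{-\gamma \mathrm{SW}_1}$ and $e^{-\gamma \mathrm{SW}_2^2}$. They proved that both are universal and gave the same excess risk bound for both. Bachoc et al. (2023) later improved the dependence on the bag size.

The bound of Meunier et al. requires the regression function to lie in the RKHS and grows with its norm there. They suggest that this norm may be much smaller for SW kernels than for MMD kernels. Such a comparison raises an earlier question: *do these spaces have any functions in common, and does one of them contain the others?* The answer sharply separates the two SW kernels, which the existing theory treats alike.

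On Euclidean domains the analogous questions are settled. Gaussian spaces are nested in the bandwidth (Steinwart et al., 2006) and contain no nonzero polynomial (Minh, 2010). Inclusions between translation invariant kernels can be read from their spectral densities (Zhang & Zhao, 2013).

Much less is known on spaces of measures. Universality and strict positive definiteness (Christmann & Steinwart, 2010; Ziegel et al., 2024) describe only the closure of the RKHS. Comparisons between the distances (Park & Slepčev, 2023; Letrouit & Mérigot, 2026) do not yield comparisons between the spaces. The closest result we know is that of Bachoc et al. (2020): on a ball of an infinite dimensional Hilbert space, distinct bandwidths define orthogonal Gaussian processes. The set of SW embeddings is compact, so it contains no such ball.

**Contributions.** We establish three results: 1) every $\mathrm{SW}_1$ space contains all $\mathrm{SW}_2$ spaces, all smooth MMD spaces and all smooth polynomial statistics; 2) we identify exactly the smooth statistics that belong to an $\mathrm{SW}_2$ space, and show that the remaining ones are approximated with an exponent of order at most $1/r$; 3) we deduce all inclusions and pairwise intersections between these spaces, and a separation between the learning rates of the two SW kernels.

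**Paper organisation.** Sec. 2 fixes the setting. Sec. 3 treats the $\mathrm{SW}_1$ space and Sec. 4 the $\mathrm{SW}_2$ space. Sec. 5 draws the consequences for KRR. The longer proofs are in the supplementary material.

## 2. Distribution regression and its hypothesis spaces

**Tools and notations.** Let $B_b$ be the closed ball of radius $b$ centred at the origin of $\mathbb R^r$, $r\ge1$. Let $\Omega=B_1$, and let $X$ be the set of probability measures on $\Omega$ with the weak topology. We write $d\theta$ for the uniform probability on $S^{r-1}$ and $W_1$ for the 1-Wasserstein distance. For $P\in X$, let $Q_P(\theta,u)$ be the $u$-quantile of $\langle\theta,x\rangle$ under $P$. Then $Q_P\in\mathcal F:=L^2(S^{r-1}\times(0,1))$ and
$$\mathrm{SW}_p(P,P')^p=\iint|Q_P-Q_{P'}|^p\,du\,d\theta .$$
We set
$$\bar x(P)=\int x\,dP,\qquad \mathrm{Var}(P)=\int|x-\bar x(P)|^2dP,\qquad s(P)=\|Q_P\|_{\mathcal F}^2=\frac1r\int|x|^2dP .$$
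The last expression is linear in $P$, and we also apply it to signed measures. The positive constants $c,C$ may change from line to line and may depend on $r$.

**Problem set-up.** Pairs $(P_t,y_t)_{t\le T}$ are drawn independently from a law $\rho$ on $X\times[-A,A]$, with marginal $\rho_X$ and regression function $f_\rho$. We observe $y_t$ and the empirical measure $\hat P_t$ of $n$ samples from $P_t$. Given a kernel $K$ and $\lambda>0$, KRR returns
$$\hat f=\operatorname*{argmin}_{f\in\mathcal H_K}\ \frac1T\sum_{t=1}^T\big(f(\hat P_t)-y_t\big)^2+\lambda\|f\|_{\mathcal H_K}^2 .$$

**Three kernels.** Fix a characteristic $C^\infty$ kernel $K_\Omega$ on $\mathbb R^r$, for instance a Gaussian one, and let $\mu_P$ be the mean embedding of $P$. For $\gamma>0$ consider
$$K_1^\gamma=e^{-\gamma\,\mathrm{SW}_1(P,P')},\qquad K_2^\gamma=e^{-\gamma\,\mathrm{SW}_2(P,P')^2},\qquad K_M^\gamma=e^{-\gamma\|\mu_P-\mu_{P'}\|^2},$$
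with spaces $\mathcal H_1^\gamma,\mathcal H_2^\gamma,\mathcal H_M^\gamma$. Let $\mathcal P$ be the space of *polynomial statistics* $P\mapsto\int\phi\,dP^{\otimes j}$, where $j\geq1$ and $\phi\in C^\infty(\mathbb R^{rj})$. It contains the constants and all products of moments.

**Comparing kernels.** We write $K\preceq K'$ when $K'-K$ is p.d., and use three standard facts.

First, $\mathcal H_K\subset\mathcal H_{K'}$ if and only if $K\preceq CK'$ for some $C$, and then $\|f\|^2_{\mathcal H_{K'}}\le C\|f\|^2_{\mathcal H_K}$. Also, $g\otimes g\preceq\|g\|_{\mathcal H_K}^2K$ for $g\in\mathcal H_K$ (Aronszajn, 1950).

Second, by Schur's product theorem, inequalities between p.d. kernels can be multiplied and exponentiated.

Third, expanding the exponential describes Gaussian spaces explicitly (cf. Steinwart et al., 2006). Each $f\in\mathcal H_2^\gamma$ is of the form $f(P)=\tilde f(Q_P)$, where $\tilde f$ has the same norm in the Gaussian RKHS on $\mathcal F$. Around any $q_0\in\mathcal F$,
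$$\tilde f(q_0+q)=e^{-\gamma\|q\|^2}\sum_{j\ge0}\sqrt{(2\gamma)^j/j!}\;\langle A_j,q^{\otimes j}\rangle,\qquad \sum_j\|A_j\|^2=\|f\|^2,$$
with Hilbert–Schmidt norms on tensors. Consequently $\|D^j\tilde f\|\le C_j\gamma^{j/2}\|f\|$ everywhere, and
$$D^2\tilde f(q_0)[q,q]=-2\gamma\tilde f(q_0)\|q\|^2+\langle S,q\otimes q\rangle,\qquad\|S\|\le3\gamma\|f\| .\tag{1}$$
The same holds for $\mathcal H_M^\gamma$ with $\mu_P$ in place of $Q_P$.

## 3. The $\mathrm{SW}_1$ space contains the others

**An explicit feature map.** We use the classical embedding of $L^1$ distances by indicators of epigraphs (see Deza & Laurent, 1997). Equip $\Xi=S^{r-1}\times(0,1)\times[-1,1]$ with $d\theta\,du\,dv$, and set
$$\Psi_P(\theta,u,v)=1\{Q_P(\theta,u)\le v\},\qquad\Lambda(P,P')=\langle\Psi_P,\Psi_{P'}\rangle_{L^2(\Xi)} .$$
Then $\|\Psi_P-\Psi_{P'}\|^2=\mathrm{SW}_1(P,P')$. Since $\iint Q_P\,du\,d\theta=\int\langle\theta,\bar x(P)\rangle d\theta=0$, we have $\|\Psi_P\|^2=\langle1,\Psi_P\rangle=1$. Therefore
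$$K_1^\gamma=e^{-2\gamma}e^{2\gamma\Lambda}.\tag{2}$$

**Antichains.** The features in (2) are the products $\prod_i\Psi_P(\xi_i)$, and most factors in a long product are redundant. To see this, order $\Xi$ by
$$(\theta,u,v)\le(\theta',u',v')\quad\iff\quad u'\le u\ \text{ and }\ v'\ge v+|\theta-\theta'| .$$
As $Q_P$ is nondecreasing in $u$ and 1-Lipschitz in $\theta$, every $\Psi_P$ is nondecreasing for this order. So the product is unchanged if we keep only the minimal points among the $\xi_i$. These form an antichain, that is, a set of pairwise incomparable points.

Large antichains are rare, even when only the $v$ coordinates are random.

**Lemma 1.** *Fix any $(\theta_i,u_i)_{i\le j}$, and let $v_1,\dots,v_j$ be independent and uniform on $[-1,1]$. For every integer $N\ge1$, the points $(\theta_i,u_i,v_i)$ form an antichain with probability at most $\alpha_j:=e^{CN^r}(2/N)^j$.*

*Proof.* Partition the sphere into at most $CN^{r-1}$ cells of diameter at most $1/N$. Partition $[-1,1]$ into $2N$ consecutive bins of length $1/N$. Within a cell, list the points by decreasing $u$. If $i$ precedes $i'$, incomparability forces $v_{i'}<v_i+1/N$. Hence each bin number exceeds the running minimum of the bin numbers by $0$ or $1$.

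In a cell with $l$ points, the running minimum is a nonincreasing sequence in $\{1,\dots,2N\}$, and there are at most $2^{l+2N}$ such sequences. The cell therefore admits at most $4^{l+N}$ bin patterns. In total there are at most $4^je^{CN^r}$ patterns, each of probability $(2N)^{-j}$. ∎

For a measurable $w:\Xi\to[-1,1]$ define
$$\ell_w(P)=\langle w,\Psi_P\rangle,\qquad L_w(P,P')=\iint\Big(\int w\Psi_P\,dv\Big)\Big(\int w\Psi_{P'}\,dv\Big)du\,d\theta .$$
Cauchy–Schwarz gives $\ell_w\otimes\ell_w\preceq L_w\preceq2\Lambda$. After exponentiation, the factor $2$ can be replaced by an arbitrarily small one.

**Proposition 2.** *For all $a,t>0$,*
$$e^{aL_w}\preceq\exp\big(8a+C(1+a/t)^r\big)\,e^{t\Lambda}.$$

*Proof.* Let $\nu$ be a finitely supported signed measure on $X$, and write $[K]=\iint K\,d\nu\,d\nu$. Put
$$g_j(\xi_1,\dots,\xi_j)=\int\prod_{i\le j}\Psi_P(\xi_i)\,d\nu(P),\qquad\xi_i=(\theta_i,u_i,v_i).$$
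Then
$$[\Lambda^j]=\|g_j\|^2_{L^2(\Xi^j)},\qquad[L_w^l]\le\iint\Big(\int_{[-1,1]^l}|g_l|\,d\mathbf v\Big)^2d\mathbf u\,d\boldsymbol\theta .$$
Keeping only the minimal points shows that
$$|g_l(\xi)|\le\sum_{I\subset\{1,\dots,l\}}1\{\xi_I\text{ is an antichain}\}\,|g_{|I|}(\xi_I)| .$$
For fixed $(\boldsymbol\theta,\mathbf u)$, Cauchy–Schwarz in $\mathbf v_I$ and Lemma 1 give
$$\int|g_l|\,d\mathbf v\le2^l\sum_I\Big(\alpha_{|I|}\int g_{|I|}(\xi_I)^2\,d\mathbf v_I\Big)^{1/2}.$$
Square this, apply Cauchy–Schwarz to the $2^l$ terms, and integrate in $(\boldsymbol\theta,\mathbf u)$. We get $[L_w^l]\le8^l\sum_j\binom lj\alpha_j[\Lambda^j]$. Summing over $l$ with weights $a^l/l!$,
$$[e^{aL_w}]\le e^{8a}\sum_j\frac{(8a)^j\alpha_j}{j!}[\Lambda^j]=e^{8a+CN^r}\,[e^{(16a/N)\Lambda}] .$$
Take $N=\lceil16a/t\rceil$. ∎

**Theorem 3.** *Let $\gamma,\gamma'>0$.*

1. *$\mathcal H_2^{\gamma'}\subset\mathcal H_1^\gamma$. More precisely, with $C$ depending only on $r$,*
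$$K_2^{\gamma'}\preceq\exp\Big(C\big(1+\gamma+\gamma'+(\gamma'/\gamma)^r\big)\Big)K_1^\gamma .$$
2. *$\mathcal H_M^{\gamma'}\subset\mathcal H_1^\gamma$ and $\mathcal P\subset\mathcal H_1^\gamma$.*
3. *If $\gamma<\gamma'$, then $\mathcal H_1^\gamma\subsetneq\mathcal H_1^{\gamma'}$.*

*Proof.* We prove the first part here and the other two in Appendix A. Let $R_P=1-Q_P=\int\Psi_P\,dv$. Then $\mathrm{SW}_2(P,P')=\|R_P-R_{P'}\|$ and $\langle R_P,R_{P'}\rangle=L_1(P,P')$, where $L_1$ has weight identically $1$. Since $R_P^2=\int2(1-v)\Psi_P\,dv$, we have $\|R_P\|^2=4\ell_w(P)$ with $w=(1-v)/2$. Thus
$$K_2^{\gamma'}=(g\otimes g)\,e^{2\gamma'L_1},\qquad g=e^{-4\gamma'\ell_w}.$$
The function $y\mapsto e^{-ay}$ has squared norm $e^a$ for the kernel $e^{ayy'}$ on $\mathbb R$. Hence
$$g\otimes g\preceq e^{4\gamma'}e^{4\gamma'\ell_w\otimes\ell_w}\preceq e^{4\gamma'}e^{4\gamma'L_w}.$$
Apply Prop. 2 with $t=\gamma$ to $e^{4\gamma'L_w}$ and to $e^{2\gamma'L_1}$, multiply the two inequalities, and use (2). ∎

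**Remark 4.** For comparable bandwidths the constant is independent of the dimension. Indeed, the weight above has $\|w\|\le1$, so $\ell_w\otimes\ell_w\preceq\Lambda$. Together with $L_1\preceq2\Lambda$ this gives $K_2^\gamma\preceq e^{12\gamma}K_1^{4\gamma}$. Note also that $K_1^\gamma=(K_1^{\gamma/2})^2$, so $\bigcap_\gamma\mathcal H_1^\gamma$ is an algebra. It therefore contains all sums and products of the functions in parts 1 and 2.

## 4. The $\mathrm{SW}_2$ space misses smooth statistics

**Definition 1.** A continuous $f:X\to\mathbb R$ is *regular* if it is $C^3$ on the convex hull of every finite subset of $X$ and, for some $C$,
$$\Big|\frac{d^j}{dt^j}f\big((1-t)P+tP'\big)\Big|\le C\,W_1(P,P')^j\qquad(j=2,3;\ \ P,P'\in X;\ \ t\in[0,1]).$$

The elements of $\mathcal P$ are regular. So are the deep sets $g(\int\phi_1dP,\dots,\int\phi_ldP)$ with $g$ of class $C^3$ and Lipschitz $\phi_i$ (Zaheer et al., 2017). The elements of $\mathcal H_M^\gamma$ are regular too, because $\mu_P$ is affine in $P$ and $\|\mu_P-\mu_{P'}\|\le CW_1(P,P')$.

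**Theorem 5.** *Let $f_*$ be regular.*

1. *Suppose that $f_*$ is not a function of $(\bar x(P),\mathrm{Var}(P))$. Then there are a probability $\rho_X$ on $X$ and $c>0$ such that, for every $\gamma>0$ and every $f\in\mathcal H_2^\gamma$,*
$$\|f-f_*\|_{L^2(\rho_X)}\ge c\,\big(1+\|f\|_{\mathcal H_2^\gamma}\big)^{-7/r}.\tag{3}$$
2. *Fix $\gamma>0$, and suppose that $e^{\gamma s}f_*$ is not a function of $\bar x(P)$. Then there are $\rho_X$ and $c>0$ such that (3) holds for every $f\in\mathcal H_2^\gamma$.*

Part 1 applies to $\int x_1^3\,dP$, for example. Part 2 applies even to the constant $1$.

**Test measures.** The idea is to average second derivatives along many small, rapidly oscillating perturbations of a measure. A regular function does not feel them. By (1), a function in $\mathcal H_2^\gamma$ does, through the term $-2\gamma\tilde f\|q\|^2$ and through the curvature of $P\mapsto Q_P$. The Hilbert–Schmidt term averages out, as it does for the Lévy Laplacian (Lévy, 1951). We choose the perturbations so that the curvature term reproduces a prescribed first derivative exactly.

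Let $\mathcal D$ be the space of $C^\infty$ functions with zero integral and compact support in the interior of $\Omega$. Call $P_0\in X$ a *base measure* if its density on $\Omega$ is a positive constant plus a nonnegative $C^\infty$ function with compact support in the interior. For $h\in\mathcal D$, let $Df[h]$ and $D^2f[h]$ be the first two derivatives of $t\mapsto f(P_0+th)$ at $0$. From now on $\epsilon=1/20$.

**Proposition 6.** *Let $P_0$ be a base measure, and let $h_0\in\mathcal D$ satisfy $\int xh_0(x)\,dx=0$. For all large $k$ there is a signed measure $\nu_k$ on $X$, with $|\nu_k|(X)\le Ck^{3+2\epsilon}$, such that:*

*(a) $\int f_*\,d\nu_k\to Df_*[h_0]$ as $k\to\infty$, for every regular $f_*$;*

*(b) for all $0<\gamma\le k^2$ and $f\in\mathcal H_2^\gamma$,*
$$\Big|\int f\,d\nu_k+\gamma\,s(h_0)f(P_0)\Big|\le C(1+\gamma)\,k^{-r/2}\,\|f\|_{\mathcal H_2^\gamma}.$$

*The constant $C$ depends only on $P_0$, $h_0$ and $r$.*

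The proof is in Appendices B and C. We now deduce Theorem 5. Deriving approximation lower bounds from a sequence of linear functionals in this way is in the spirit of E & Wojtowytsch (2021).

*Proof of Theorem 5.* We proceed in three steps.

*Choice of $P_0$ and $h_0$.* For $P\in X$ and small $\delta>0$, let $P^\delta$ be the mixture, with weights $\delta$ and $1-\delta$, of the uniform law on $\Omega$ and the law of $(1-2\delta)x+\delta y$. Here $x\sim P$, and $y$ is independent with a fixed $C_c^\infty$ density supported in $\Omega$. Then $P^\delta$ is a base measure and $P^\delta\to P$ as $\delta\to0$.

In case 1, take $P,P'$ with the same mean and variance and $f_*(P)\ne f_*(P')$. For small $\delta$, the measures $P^\delta$ and $P'^\delta$ have the same properties. Let $h_0\in\mathcal D$ be the difference of their densities. Its first moments vanish and $s(h_0)=0$. The mean value theorem gives a base measure $P_0$ on the segment between them at which $Df_*[h_0]\ne0$.

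In case 2, argue in the same way with $e^{\gamma s}f_*$, matching only the means. In both cases
$$Df_*[h_0]+\gamma s(h_0)f_*(P_0)\ne0 .$$
Let $\tilde\nu_k=\nu_k+\gamma s(h_0)\delta_{P_0}$, which does not depend on $\gamma$ in case 1. By Prop. 6 there are $c_0>0$ and $k_0$ such that, for $k\ge k_0$ and $\gamma\le k^2$,
$$\Big|\int f_*\,d\tilde\nu_k\Big|\ge2c_0,\qquad\Big|\int f\,d\tilde\nu_k\Big|\le C(1+\gamma)k^{-r/2}\|f\| .\tag{4}$$

*Large bandwidths.* Take a base measure $P_1$ with $f_*(P_1)\ne0$, and linearly independent $g_1,\dots,g_l\in\mathcal D$ with $l=4r/\epsilon$. Let $\rho_0$ be the law of $P_1+\sum_it_ig_i$, where $t$ is uniform on a small cube centred at $0$. By continuity, $\|f_*\|_{L^2(\rho_0)}>0$.

The distance $\mathrm{SW}_1(P,P')$ is a norm of $P-P'$, namely the $L^1$ norm of its projected distribution functions. Thus $\mathrm{SW}_2\ge\mathrm{SW}_1\ge c|t-t'|$ on the cube, and $\int K_2^\gamma(P,P')\,d\rho_0(P')\le C\gamma^{-l/2}$ for $P$ in the cube. By Schur's test this also bounds the norm of the integral operator. Therefore
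$$\|f\|^2_{L^2(\rho_0)}\le C\gamma^{-l/2}\|f\|^2 .\tag{5}$$

*Conclusion.* Let $\rho_X$ be the probability proportional to
$$\rho_0+\sum_kk^{-3-3\epsilon}|\tilde\nu_k|,$$
where $k\ge k_0$ runs over the powers of two. This measure is finite by Prop. 6. Put $B=1+\|f\|$.

If $\|f\|_{L^2(\rho_0)}\le\frac12\|f_*\|_{L^2(\rho_0)}$, then (3) is immediate. Otherwise (5) gives $\gamma\le CB^{\epsilon/r}$. Let $k$ be the first power of two above $C'B^{2(1+\epsilon)/r}$. For a large enough constant $C'$ we have $k\ge k_0$ and $\gamma\le k^2$, and the second bound in (4) is at most $c_0$. Hence
$$c_0\le\int|f-f_*|\,d|\tilde\nu_k|\le Ck^{3+3\epsilon}\,\|f-f_*\|_{L^2(\rho_X)} .$$
Since $6(1+\epsilon)^2<7$, this proves (3). ∎

**Corollary 7.**

1. *The regular elements of $\mathcal H_2^\gamma$ are exactly the functions*
$$P\mapsto e^{-\gamma\mathrm{Var}(P)/r}\,g(\bar x(P)),$$
*where $g$ belongs to the RKHS of $e^{-\gamma|x-y|^2/r}$ on $\Omega$.*
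2. *No nonzero element of $\mathcal H_M^\gamma$ is a function of $(\bar x,\mathrm{Var})$.*
3. *Any two of the spaces $\mathcal P$, $\mathcal H_2^\gamma$ $(\gamma>0)$ and $\mathcal H_M^\gamma$ $(\gamma>0)$ intersect in $\{0\}$.*

The proof is in Appendix D. In particular, no nonzero function on $X$ has both a finite $\mathrm{SW}_2$ norm and a finite MMD norm. By Theorem 3, the $\mathrm{SW}_1$ norm is bounded by a multiple of either.

**Remark 8.** Some smoothness is needed in Theorem 5. The Gini mean difference $\iint|x-y|\,dP\,dP$ is a multiple of $\iint(2u-1)Q_P\,du\,d\theta$, which is linear in $Q_P$. Its product with $e^{-\gamma s(P)}$ therefore belongs to $\mathcal H_2^\gamma$.

## 5. Consequences for the excess risk

We recall the bound of Meunier et al. (2022, Sec. 5), specialised to $K_1^\gamma$. If $f_\rho\in\mathcal H_1^\gamma$ and $\lambda=\max(T^{-1/2},n^{-1/4})$, then
$$\mathbb E\|\hat f-f_\rho\|_{L^2(\rho_X)}\le C\big(1+\|f_\rho\|_{\mathcal H_1^\gamma}\big)\big(T^{-1/4}+n^{-1/8}\big),\tag{6}$$
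with $C$ depending on $A$ and $\gamma$.

**Corollary 9.**

1. *Fix any $\gamma>0$. For every $\rho_X$, KRR with $K_1^\gamma$ attains the rate (6) whenever $f_\rho$ is a finite sum of products of functions from $\mathcal P$, from $\mathrm{SW}_2$ spaces and from MMD spaces of arbitrary bandwidths.*
2. *Let $f_\rho$ be a nonzero element of some $\mathcal H_M^{\gamma'}$, or an element of $\mathcal P$ that is not a function of the mean and variance. There are $\rho_X$ and $c>0$ such that KRR with $K_2^\gamma$ satisfies*
$$\|\hat f-f_\rho\|_{L^2(\rho_X)}\ge c\,\min(1,\lambda)^{7/(2r)}$$
*for every data set, every $T$ and $n$, and every choice of $\gamma$ and $\lambda$, even a data dependent one.*

*Proof.* Part 1 follows from Theorem 3 and Remark 4. For part 2, comparing the KRR objective at $\hat f$ and at $0$ gives $\|\hat f\|\le A/\sqrt\lambda$. Apply part 1 of Theorem 5, whose hypothesis holds in the MMD case by part 2 of Cor. 7. ∎

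With the value of $\lambda$ used in (6), the error of the $\mathrm{SW}_2$ estimator is thus at least of order $(T^{-1/4}+n^{-1/8})^{7/r}$. On the same problem the $\mathrm{SW}_1$ estimator achieves $T^{-1/4}+n^{-1/8}$. More generally, tuning over all bandwidths and over all $\lambda\ge T^{-a}$ cannot bring the $\mathrm{SW}_2$ error below order $T^{-7a/(2r)}$.

Theorem 3 also applies to misspecified problems. Let $\mathcal A_K(\lambda)=\inf_f\{\|f-f_\rho\|^2_{L^2(\rho_X)}+\lambda\|f\|^2_{\mathcal H_K}\}$ be the approximation error. For $K=K_2^{\gamma'}$ or $K=K_M^{\gamma'}$, we have $\mathcal A_{K_1^\gamma}(\lambda)\le\mathcal A_K(C\lambda)$, with $C$ independent of $\rho$ and $\lambda$.

## 6. Conclusion

The two SW kernels define very different models. Each $\mathrm{SW}_2$ space is narrow and meets the space of any other bandwidth only in zero. The $\mathrm{SW}_1$ spaces are nested, and each of them contains every $\mathrm{SW}_2$ space and every smooth MMD space.

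These statements concern membership and rates. The inclusion constants can be large, and the law $\rho_X$ in our lower bound is built for the target. There is therefore no conflict with the good performance of $\mathrm{SW}_2$ on two-dimensional image data reported by Meunier et al. (2022).

Two questions remain. First, we have not determined the optimal exponent in (3), and our bound for KRR gives no separation when $\lambda$ is as small as $T^{-r/14}$. Second, we have studied the exact kernels. It would be useful to know how many Monte Carlo directions are needed before their finite dimensional approximations show the same behaviour.

# Supplementary Material

- Appendix A completes the proof of Theorem 3.
- Appendix B constructs the oscillating perturbations.
- Appendix C uses them to prove Prop. 6.
- Appendix D proves Cor. 7.

## A. End of the proof of Theorem 3

**Lemma 10.** *For $\phi\in C^\infty(\mathbb R^{rj})$ there is $U\in L^2(\Xi^j)$ such that, for all $P_1,\dots,P_j\in X$,*
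$$\int\phi\,dP_1\cdots dP_j=\langle U,\Psi_{P_1}\otimes\dots\otimes\Psi_{P_j}\rangle .$$

*Proof.* First let $j=1$. After multiplying by a cutoff we may assume that $\phi$ is supported in $B_2$. Fourier inversion in polar coordinates gives $\phi(x)=\int\psi_\theta(\langle\theta,x\rangle)\,d\theta$, where
$$\psi_\theta(v)=c_r\int_0^\infty\hat\phi(t\theta)e^{itv}t^{r-1}dt,\qquad|\psi_\theta|+|\psi_\theta'|\le C\|\phi\|_{C^{r+2}} .$$
Hence
$$\int\phi\,dP=\iint\psi_\theta(Q_P)\,du\,d\theta=\int\psi_\theta(1)\,d\theta-\int_\Xi\psi_\theta'(v)\Psi_P .$$
Since $\int_\Xi\Psi_P=1$, this equals $\int_\Xi U\Psi_P$ for some $U$ with $\|U\|_\infty\le C\|\phi\|_{C^{r+2}}$.

For general $j$, cut $\phi$ off and expand it in a Fourier series on $[-\pi,\pi]^{rj}$. Each term is a tensor product, and the case $j=1$ represents its factors with norms polynomial in the frequency. The coefficients decay faster than any power, so the resulting series converges in $L^2(\Xi^j)$. Take its real part. ∎

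**Polynomial statistics.** By Lemma 10, each element of $\mathcal P$ lies in the RKHS of some $\Lambda^j$. By (2), $\Lambda^j\preceq C_{j,\gamma}K_1^\gamma$.

**MMD kernels.** Lemma 10 applied to $K_\Omega$ gives a self-adjoint Hilbert–Schmidt operator $U=\sum_ib_i\,e_i\otimes e_i$, with orthonormal $e_i$, such that $\langle\mu_P,\mu_{P'}\rangle=\langle\Psi_P,U\Psi_{P'}\rangle$. Since $\sum b_i^2<\infty$, we can choose $t_i\in(0,1/4]$ with $\sum t_i^2<\infty$ and $b_i/t_i\to0$. Put $y_i(P)=(\gamma'|b_i|/t_i)^{1/2}\langle e_i,\Psi_P\rangle$. Then
$$g(P):=e^{-\gamma'\|\mu_P\|^2}=\prod_ie^{\mp t_iy_i(P)^2}.$$
For the kernel $e^{yy'}$ on $\mathbb R$, the function $e^{\mp ty^2}$ has squared norm $\sum_l\binom{2l}lt^{2l}=(1-4t^2)^{-1/2}$. The product of these norms over $i$ converges, so $g\otimes g\preceq C\exp(\sum_iy_i\otimes y_i)$. As $K_M^{\gamma'}=(g\otimes g)\,e^{2\gamma'\langle\mu_P,\mu_{P'}\rangle}$, we obtain
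$$K_M^{\gamma'}\preceq Ce^{\langle\Psi_P,\Gamma\Psi_{P'}\rangle},\qquad\Gamma=\gamma'\sum_i|b_i|(2+1/t_i)\,e_i\otimes e_i .$$

The eigenvalues of $\Gamma$ tend to zero, so only finitely many exceed $\gamma/2$. Approximate the corresponding $e_i$ in $L^2$ by bounded functions $e_i'$, and use $e_i\otimes e_i\preceq2e_i'\otimes e_i'+2\|e_i-e_i'\|^2I$. This gives
$$\Gamma\preceq\gamma I+a\sum_{i\le N}w_i\otimes w_i$$
for some $a>0$, $N\ge1$ and $|w_i|\le1$. Therefore $K_M^{\gamma'}\preceq Ce^{\gamma\Lambda}\prod_{i\le N}e^{aL_{w_i}}$. Prop. 2 with $t=\gamma/N$ and (2) yield $K_M^{\gamma'}\preceq CK_1^\gamma$.

**Strict monotonicity.** The inclusion in part 3 follows from (2). To see that it is strict, place $N$ atoms of mass $1/N$ at distinct interior points of a diameter of $\Omega$. Shift each atom along the diameter either by $0$ or by a common small amount. On these $2^N$ measures, $\mathrm{SW}_1$ is $\delta$ times the Hamming distance, where $\delta>0$ is as small as we wish.

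The parity vector is an eigenvector of the Gram matrix of $K_1^\gamma$, with eigenvalue $(1-e^{-\gamma\delta})^N$. So $K_1^{\gamma'}\preceq CK_1^\gamma$ would force $C\ge(\gamma'/\gamma)^N$ for every $N$, which is impossible. ∎

## B. Oscillating perturbations

Fix $P_0$ and $h_0$ as in Prop. 6, and set $J=10r+62$. Choose $b_0<b<b'<1$ with $h_0$ supported in $B_{b_0}$. Constants may depend on these data, but not on $k$, $\gamma$ or $f$. We take $k$ large, and in particular $b+5/k\le b'$.

Let $F(\theta,v)$ and $p(\theta,v)$ be the distribution function and the density of $\langle\theta,x\rangle$ under $P_0$. The density $p$ is smooth and positive on $S^{r-1}\times(-1,1)$. For $h\in\mathcal D$ put
$$H_h(\theta,v)=\int_{\langle\theta,x\rangle\le v}h(x)\,dx .$$

**Lemma 11.** *Let $h\in\mathcal D$ be supported in $B_{b'}$, and let $Q_t=Q_{P_0+th}$. The first two derivatives of $Q_t$ at $t=0$ are*
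$$\dot Q[h]=-\frac{H_h}p,\qquad\ddot Q[h]=\frac1p\,\partial_v\Big(\frac{H_h^2}p\Big),\tag{7}$$
*evaluated at $v=Q_0(\theta,u)$. Suppose moreover that $h\ge-C$ and $|\partial_v^iH_h|\le Ck^i$ for $0\le i\le J$. Then, for large $k$ and $0\le t\le1/k$, we have $P_0+th\in X$ and $|\partial_t^iQ_t|\le C'k^{i-1}$ for $1\le i\le J$.*

*Proof.* Fix $(\theta,u)$. If $|Q_0|\ge b'$, then $Q_t=Q_0$. Otherwise $Q_t\in(-b',b')$ solves $F(Q_t)+tH_h(Q_t)=u$. Differentiating this equation twice gives (7).

Under the additional assumptions, the density of $P_0+th$ is at least half that of $P_0$ for $0\le t\le1/k$. In the variables $q=k(Q_t-Q_0)$ and $\tau=kt\in[0,1]$, the equation reads
$$k\big[F(Q_0+q/k)-u\big]+\tau H_h(Q_0+q/k)=0 .$$
The derivatives of orders $1,\dots,J$ of the left side are uniformly bounded, and its $q$-derivative is bounded below. By implicit differentiation, the first $J$ derivatives of $q(\tau)$ are uniformly bounded. ∎

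By dominated convergence these are also derivatives in $\mathcal F$. The substitution $u=F(\theta,v)$ and the Fourier slice theorem give
$$\|\dot Q[h]\|^2=\iint\frac{H_h^2}p\,dv\,d\theta\le C\int|\hat h(\zeta)|^2|\zeta|^{-r-1}d\zeta .\tag{8}$$
This is the infinitesimal form of the comparison between $\mathrm{SW}_2$ and a negative Sobolev norm studied by Park & Slepčev (2023).

Call $h$ a *$k$-wavelet* with centre $z\in B_{b+1/k}$ if $h(x)=k^r\psi(k(x-z))$, where $\psi$ is smooth, supported in $B_3$, has zero integral, and satisfies $\|\psi\|_{C^J}\le1$.

**Lemma 12.** *There is a signed measure $\sigma_k$ on $k$-wavelets, of total variation at most $Ck$, such that*
$$\int\ddot Q[h]\,d\sigma_k=\dot Q[h_0],\qquad\int\|\dot Q[h]\|^2d\sigma_k=-\frac{s(h_0)}2,\qquad\Big\|\int\dot Q[h]^{\otimes2}d\sigma_k\Big\|\le Ck^{-r/2}.$$

*Proof.* We proceed in four steps.

*Step 1: reduction.* Let $G(\theta,v)=\frac12\int|v-\langle\theta,x\rangle|\,h_0(x)\,dx$. This function is smooth and is invariant under $(\theta,v)\mapsto(-\theta,-v)$. Since $h_0$ has zero mass and zero first moments, $G$ vanishes for $|v|\ge b_0$ and $\partial_vG=H_{h_0}$. Two integrations by parts give $\iint G\,dv\,d\theta=s(h_0)/2$. By (7) and (8), the first two claims follow from
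$$\int H_h^2\,d\sigma_k(h)=V,\qquad\text{where }V:=-pG.\tag{9}$$

*Step 2: a kernel concentrated near the diagonal.* Let $a$ be a smooth radial probability density that is positive exactly on the interior of $B_b$. Let $a_1$ be its one-dimensional marginal. Define
$$\kappa(x,\theta)=a(x)\,\frac{V(\theta,\langle\theta,x\rangle)}{a_1(\langle\theta,x\rangle)},$$
where the ratio is zero if $|\langle\theta,x\rangle|\ge b_0$. This function is smooth and even in $\theta$. Its integral in $x$ over the hyperplane $E=\{\langle\theta,x\rangle=v\}$ equals $V(\theta,v)$.

We need a smooth function $m(x,y)$, supported in $B_b\times B_1$, such that
$$\int_{\theta^\perp}m(x,y)\,dy=\kappa(x,\theta),\qquad\int_{\mathbb R^r}m(x,y)\,y^\beta\,dy=0\quad\text{for }|\beta|<r.\tag{10}$$
For $r\ge2$, the Funk transform $w\mapsto\big(\theta\mapsto\int_{S^{r-1}\cap\theta^\perp}w\big)$ is a topological isomorphism of the space of even $C^\infty$ functions on the sphere (Helgason, 2011, Ch. III; for $r=2$ it is a multiple of a rotation). Let $w(x,\cdot)$ be the preimage of $\kappa(x,\cdot)$. Choose $\chi\in C_c^\infty(0,1)$ with
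$$\int\chi(t)t^{r-2}dt=1,\qquad\int\chi(t)t^{r-1+j}dt=0\quad(0\le j<r).$$
Then $m(x,y)=w(x,y/|y|)\chi(|y|)$ satisfies (10). For $r=1$, take $m(x,y)=\kappa(x,1)\chi(y)$, where $\chi\in C_c^\infty(-1,1)$, $\chi(0)=1$ and $\int\chi=0$.

Now set
$$M_k(x,y)=k^{r-1}m(x,k(y-x)),\qquad N_k=\sum_{i=1}^r\partial_{x_i}\partial_{y_i}M_k .$$
Let $E^-=\{\langle\theta,x\rangle\le v\}$. The divergence theorem in each variable and (10) give the exact identity
$$\iint_{E^-\times E^-}N_k=\iint_{E\times E}M_k=\int_E\kappa(x,\theta)\,dx=V(\theta,v).$$
So (9) holds as soon as $\int h\otimes h\,d\sigma_k$ is the symmetric part of $N_k$.

*Step 3: decomposition into wavelets.* Take a smooth $\varphi$ supported in $B_1$ with integral $1$, and a smooth $\tilde\varphi$ supported in $B_3$ and equal to $1$ on $B_2$. On the support of $M_k$,
$$\int_{B_{b+1/k}}k^r\varphi(k(x-z))\,\tilde\varphi(k(y-z))\,dz=1 .$$
Multiply $M_k$ by this identity and apply Fourier inversion to $m$. We get
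$$M_k(x,y)=\frac{(2\pi)^{-2r}}k\iiint\hat m(\zeta,\omega)\;k^r\psi_1(k(x-z))\;k^r\psi_2(k(y-z))\,dz\,d\zeta\,d\omega,$$
where $z$ ranges over $B_{b+1/k}$ and
$$\psi_1(x')=\varphi(x')e^{i\langle\zeta,z+x'/k\rangle-i\langle\omega,x'\rangle},\qquad\psi_2(y')=\tilde\varphi(y')e^{i\langle\omega,y'\rangle}.$$
The $C^{J+1}$ norms of $\psi_1$ and $\psi_2$ grow polynomially in $(\zeta,\omega)$, uniformly in $k$, while $\hat m$ decays rapidly. Applying $\partial_{x_i}\partial_{y_i}$ produces a factor $k^2$ and makes both factors integrate to zero.

After taking real parts and normalising, $N_k$ is therefore an integral of products $h\otimes h'$ of $k$-wavelets with a common centre, against a measure of total variation at most $Ck$. The identity
$$\tfrac12(h\otimes h'+h'\otimes h)=\big(\tfrac{h+h'}2\big)^{\otimes2}-\big(\tfrac{h-h'}2\big)^{\otimes2}$$
now defines $\sigma_k$. The wavelets depend continuously on $(z,\zeta,\omega)$, so all integrals against $\sigma_k$ are well defined.

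*Step 4: the Hilbert–Schmidt norm.* By (8), the linear map $h\mapsto\dot Q[h]$ is bounded for the Hilbert norm on the right of (8). Its tensor square is then bounded for the corresponding tensor norms. Symmetrisation does not increase these norms, so
$$\Big\|\int\dot Q[h]^{\otimes2}d\sigma_k\Big\|^2\le C\iint|\hat N_k(\zeta,\omega)|^2|\zeta|^{-r-1}|\omega|^{-r-1}d\zeta\,d\omega .$$
We have $|\hat N_k(\zeta,\omega)|\le k^{-1}|\zeta||\omega|\,|\hat m(\zeta+\omega,\omega/k)|$. Smoothness and the moment conditions in (10) give
$$|\hat m(\zeta,\omega)|\le C(1+|\zeta|)^{-r}\min(|\omega|,|\omega|^{-1})^r .$$
Splitting the domain at $|\zeta|=|\omega|/2$ shows that $\int(1+|\zeta+\omega|)^{-2r}|\zeta|^{1-r}d\zeta\le C|\omega|^{1-r}$. The double integral is thus at most
$$Ck^{-2}\int|\omega|^{2-2r}\min\big(|\omega|/k,\ k/|\omega|\big)^{2r}d\omega=C'k^{-r}.\qquad∎$$

## C. Proof of Proposition 6

**The averaged second derivative.** Define $\mathcal L_kf=\int D^2f[h]\,d\sigma_k(h)$.

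Let $f_*$ be regular. A $k$-wavelet $h$ has zero integral, bounded $L^1$ norm, and support of diameter at most $6/k$. Hence $W_1(P_0,P_0+th)\le C|t|/k$ for small $t$, and $|D^2f_*[h]|\le Ck^{-2}$. It follows that
$$\mathcal L_kf_*=O(1/k).\tag{11}$$

Now let $f\in\mathcal H_2^\gamma$. The chain rule and (1) give
$$D^2f[h]=\langle\nabla\tilde f(Q_0),\ddot Q[h]\rangle-2\gamma f(P_0)\|\dot Q[h]\|^2+\langle S,\dot Q[h]^{\otimes2}\rangle .$$
Integrating against $\sigma_k$ and using Lemma 12,
$$\big|\mathcal L_kf-Df[h_0]-\gamma s(h_0)f(P_0)\big|\le C\gamma k^{-r/2}\|f\| .\tag{12}$$

It remains to replace these derivatives by values at probability measures.

**One-sided directions.** A wavelet can have amplitude $k^r$, so $P_0+th$ may be nonnegative only for very small $t$. We therefore add a positive bump to it. Fix a smooth probability density $\pi$ supported in $B_4$, with $\pi\ge c_1>0$ on $B_3$. For a wavelet $h$ with centre $z$, let
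$$d_j=k^r\pi(k(\cdot-z))+jc_1h-a,\qquad j\in\{-1,0,1\},$$
where $a$ is the density from Step 2 of Lemma 12. Each $d_j$ belongs to $\mathcal D$, is supported in $B_{b'}$, and satisfies $d_j\ge-a$ and $|\partial_v^iH_{d_j}|\le Ck^i$ for $i\le J$. So Lemma 11 applies to the $d_j$, and also to $h_0$.

For regular $f$ and for $f\in\mathcal H_2^\gamma$, the map $d\mapsto D^2f[d]$ is a quadratic form. Hence
$$D^2f[h]=\frac{D^2f[d_1]+D^2f[d_{-1}]-2D^2f[d_0]}{2c_1^2}.$$
Thus $\mathcal L_kf=\int D^2f[d]\,d\sigma_k'(d)$, where $\sigma_k'$ is carried by the directions $d_j$ and has total variation at most $Ck$.

**Finite differences.** Let $\eta=k^{-1-\epsilon}$, so that $J\eta\le1/k$ for large $k$. Put $\phi(t)=f(P_0+td)$. For $i=1,2$, let $\Delta^if[d]$ be the $i$-th derivative at $0$ of the polynomial that interpolates $\phi$ at $0,\eta,\dots,(J-1)\eta$. It is a linear combination of values of $f$ on $X$, with coefficients $O(\eta^{-i})$. It is exact for polynomials of degree less than $J$, so Taylor's formula gives
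$$|\Delta^if[d]-\phi^{(i)}(0)|\le C\eta^{j-i}\sup_{[0,1/k]}|\phi^{(j)}|\qquad(i<j\le J).\tag{13}$$
Define $\nu_k$ by
$$\int f\,d\nu_k=\Delta^1f[h_0]-\int\Delta^2f[d]\,d\sigma_k'(d).$$
Its total variation is at most $Ck\eta^{-2}=Ck^{3+2\epsilon}$.

*Proof of (a).* For regular $f_*$, the third derivatives $\phi'''$ are bounded uniformly in $k$ and $d$. By (13) with $j=3$ and (11),
$$\int f_*\,d\nu_k=Df_*[h_0]-\mathcal L_kf_*+O(k\eta)\longrightarrow Df_*[h_0].$$

*Proof of (b).* Let $f\in\mathcal H_2^\gamma$ with $\gamma\le k^2$. The chain rule, Lemma 11 and the bounds $\|D^l\tilde f\|\le C\gamma^{l/2}\|f\|$ give
$$|\phi^{(J)}|\le C\|f\|\sum_{l=1}^J\gamma^{l/2}k^{J-l}\le Ck^J\|f\| .$$
By (13) with $j=J$,
$$\Big|\int f\,d\nu_k-Df[h_0]+\mathcal L_kf\Big|\le Ck\,\eta^{J-2}k^J\|f\|=Ck^{3-\epsilon(J-2)}\|f\|=Ck^{-r/2}\|f\| .$$
Combining this with (12) proves (b). ∎

## D. Proof of Corollary 7

**Part 1.** Let $f\in\mathcal H_2^\gamma$ be regular. Then (3) fails for $f_*=f$, so by part 2 of Theorem 5, $e^{\gamma s}f$ depends only on the mean. Since $rs(P)=\mathrm{Var}(P)+|\bar x(P)|^2$, we get
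$$f(P)=e^{-\gamma\mathrm{Var}(P)/r}g(\bar x(P)),\qquad g(x)=f(\delta_x).$$
On Dirac masses $K_2^\gamma$ equals $e^{-\gamma|x-y|^2/r}$, so $g$ belongs to the RKHS of that kernel.

Conversely,
$$K_2^\gamma(P,\delta_y)=e^{-\gamma\mathrm{Var}(P)/r}\,e^{-\gamma|\bar x(P)-y|^2/r}.$$
The closed span of these sections therefore consists of exactly the stated functions. They are smooth functions of finitely many moments, hence regular.

**Part 2.** Let $f\in\mathcal H_M^\gamma$ and let $P_0$ be a base measure. The space of $h\in\mathcal D$ with $\int xh=0$ and $s(h)=0$ is infinite dimensional. The mean embedding is injective on it, because $K_\Omega$ is characteristic. So it contains a sequence $(h_j)$ with orthonormal embeddings. Since $S$ in (1) is Hilbert–Schmidt,
$$D^2f[h_j]\longrightarrow-2\gamma f(P_0).\tag{14}$$
If $f$ depends only on the mean and variance, the left side is zero. Then $f$ vanishes on all base measures, which are dense, and so $f=0$.

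**Part 3.** There are five cases.

- *$\mathcal H_2^\gamma\cap\mathcal H_M^{\gamma'}$.* Its elements are regular, so they vanish by parts 1 and 2.
- *$\mathcal H_M^\gamma\cap\mathcal H_M^{\gamma'}$ with $\gamma\ne\gamma'$.* By (14), $(\gamma-\gamma')f(P_0)=0$ for every base measure.
- *$\mathcal H_2^\gamma\cap\mathcal H_2^{\gamma'}$ with $\gamma\ne\gamma'$.* Choose $h_0$ in Prop. 6 with $s(h_0)\ne0$. By (b), $\int f\,d\nu_k$ tends both to $-\gamma s(h_0)f(P_0)$ and to $-\gamma's(h_0)f(P_0)$. Hence $f(P_0)=0$ for every base measure.
- *$\mathcal P\cap\mathcal H_2^\gamma$.* Suppose that $P$ is not a Dirac mass. By part 1, the polynomial $t\mapsto f((1-t)\delta_{\bar x(P)}+tP)$ is a multiple of $e^{-t\gamma\mathrm{Var}(P)/r}$. It must then vanish, so $f=0$ by continuity.
- *$\mathcal P\cap\mathcal H_M^\gamma$.* On a segment between two distinct measures, $K_M^\gamma$ is a Gaussian kernel on an interval. Its RKHS contains no nonzero polynomial (Minh, 2010), so $f$ vanishes on every such segment. ∎
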